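# Quenched Geometric Entropy and Replica Symmetry Breaking in Continuous Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We rigorously solve the equilibrium thermodynamics of Dense Associative Memory on the $N$-sphere with $M=e^{\alpha N}$ random patterns, for all symmetric attention energies and all compactly supported Lipschitz kernels. The solution rests on one kernel-independent function, the entropy of the ranked alignments between the state and the patterns. We compute this function and show that it has a hierarchical structure. Under a nondegeneracy condition, the replica overlaps converge to a Ruelle cascade with explicit parameters. Every finite number of replica symmetry breaking steps occurs. We also find the largest load at which any attention energy sustains equilibrium retrieval at temperature $T$, and show that softmax attains it. For the Epanechnikov (LSR) kernel, the exact phase diagram reverses the single-pattern prediction. Retrieval is the high-temperature phase, cooling produces a spin glass of pattern simplices, and infinitely many first-order transitions accumulate at the support threshold.

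## 1. Introduction

An associative memory stores patterns as low-energy states of a network (Hopfield, 1982). Dense Associative Memory (DAM) raises the number of stored patterns from linear in the number $N$ of neurons to polynomial (Krotov and Hopfield, 2016) or exponential (Demircigil et al., 2017). With continuous states and the log-sum-exp (LSE) energy, its update rule is softmax attention (Ramsauer et al., 2021). Other choices lead to sparse and structured attention (Hu et al., 2023; Santos et al., 2024) and to the log-sum-ReLU (LSR) energy (Hoover et al., 2025).

Lucibello and Mézard (2024) found the zero-temperature LSE capacity. Petrova, Polyachenko and State (2026a) asked which features of finite-temperature retrieval come from the kernel and which from the sphere. They isolated the geometric entropy $\frac12\ln(1-\phi^2)$ of a state with alignment $\phi$ to one pattern, and derived LSE and LSR phase boundaries by assuming that one pattern dominates the energy. They left open the nature of the non-retrieval phases. Petrova (2026) lists paramagnetic, spin-glass and mixture states as candidates.

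A sequel (Petrova et al., 2026b) removes a Gaussian approximation from the LSE calculation and leaves LSR for future work. Ota and Taki (2026) treat softmax with Gaussian patterns by random-energy-model counting. These finite-temperature analyses are at the level of rigor of physics, and each is tied to particular energies.

We drop single-pattern dominance and compute the joint entropy of all the leading alignments. The calculation is quenched, because a state can align only with groups of patterns that are present in the sample. This constraint is the source of replica symmetry breaking (RSB).

We make four contributions:

1. We give the exact free energy of attention and kernel energies (Theorems 1–3).
2. We give the limiting joint law of the replica overlaps (Theorem 4).
3. We prove a sharp thermal limit for attention, and construct attention energies with any finite number of RSB steps (Theorem 5).
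4. We determine the equilibrium LSR phases (Theorem 6).

Several ingredients have antecedents. Large deviations for Gram matrices are known (Csikvári and Szegedy, 2018). Groups of codewords near one point are studied in list decoding (Merhav, 2013; Zhang and Vatedka, 2019), and the support threshold is the spherical analogue of the volume-fraction threshold of Anantharam and Baccelli (2014). The reduction of constraints on all subsets to a chain parallels Bolthausen and Kistler (2006). Related determinant programs arise in Gaussian multiple-description coding (Ozarow, 1980; Chen, 2009). Our last step adapts the identities of Ghirlanda and Guerra (1998).

**Paper outline.** Section 2 defines the energies, Section 3 gives the general solution, and Section 4 applies it. Section 5 concludes. Appendices A–D contain the proofs.

## 2. Dense Associative Memory networks

Let $\sigma$ be the uniform probability measure on the sphere $|x|^2=N$. Draw $M=\lceil e^{\alpha N}\rceil$ independent patterns $\xi^\mu$ from $\sigma$, with $\alpha>0$ fixed. The alignments are $\phi^\mu(x)=x\cdot\xi^\mu/N$, and their decreasing rearrangement is $\phi_{(1)}\ge\phi_{(2)}\ge\cdots$. At temperature $T>0$, set

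$$Z=\int e^{-H/T}d\sigma,\qquad G=Z^{-1}e^{-H/T}\sigma,\qquad f_N=-\frac TN\ln Z .$$

Replicas $x^1,x^2,\dots$ are independent samples from $G$, with overlaps $R_{ll'}=x^l\cdot x^{l'}/N$. Limits are taken as $N\to\infty$, in probability. We abbreviate "with probability tending to one" as w.h.p.

An **attention energy** has the form

$$H(x)=-N\sup_p\Big[\sum_\mu p_\mu\phi^\mu(x)-\Omega_N(p)\Big].\tag{1}$$

Here $p$ ranges over probability vectors. The regularizer $\Omega_N$ is deterministic, permutation invariant and bounded below, and it may be $+\infty$ on part of the simplex. Negative Shannon entropy gives

$$H_{\rm LSE}=-\beta_{\rm net}^{-1}\ln\sum_\mu e^{-\beta_{\rm net}N(1-\phi^\mu)},$$

where $\beta_{\rm net}>0$ is fixed. The class also contains sparsemax, entmax, and the rank-weighted energies $-N\sum_{i\le k}p_i\phi_{(i)}$ with fixed weights $p_1\ge\dots\ge p_k>0$ summing to one.

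A **kernel energy** has the form

$$H(x)=-\frac Nb\ln\sum_\mu K(\phi^\mu(x)).\tag{2}$$

Here $b>0$, and $K$ is Lipschitz, zero on $[-1,t]$ and positive on $(t,1]$, for some $0<t<1$. LSR is the case $K(\phi)=[1-b(1-\phi)]_+$, with $b>1$ and $t=1-1/b$. The energy is infinite outside the supports, as in the simulations of Petrova (2026).

We write

$$s(\phi)=\tfrac12\ln(1-\phi^2),\qquad \phi_*=\sqrt{1-e^{-2\alpha}},\qquad \alpha_{\rm th}=-s(t).$$

Thus $\alpha+s(\phi_*)=0$, and $\alpha<\alpha_{\rm th}$ means $\phi_*<t$.

## 3. Statistical Mechanics of Ranked Alignments

### 3.1 Admissible Groups of Patterns

For a $k\times k$ correlation matrix $Q$ and $S\subseteq[k]=\{1,\dots,k\}$, put

$$\Sigma_S(Q)=\alpha|S|+\tfrac12\ln\det Q_S .$$

This is the exponential growth rate of the expected number of groups of patterns with Gram matrix near $Q_S$. Call $Q$ **admissible** if $\Sigma_S(Q)\ge0$ for every $S$. When all off-diagonal entries equal $q$, the quantity $\Sigma_{[k]}$ is

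$$\Sigma_k^{\rm eq}(q)=k\alpha+\tfrac{k-1}2\ln(1-q)+\tfrac12\ln(1+(k-1)q).$$

For $k\ge2$, let $q_k$ be its zero in $(0,1)$, and let $q_1=1$. Define

$$r_k=\sqrt{(1+(k-1)q_k)/k}.$$

Appendix A shows that $r_k$ is the largest common alignment a state can have with an admissible group of $k$ patterns, and that $r_k\downarrow\phi_*$.

The **profile** $m(x)$ has entries $m_i(x)$ equal to $\phi_{(i)}(x)$ clipped to $[\phi_*,r_i]$, with $m_i(x)=\phi_*$ for $i>M$. It belongs to the space $\mathcal M$ of nonincreasing sequences with $\phi_*\le m_i\le r_i$. This space is compact in the supremum norm. The **order** of a profile is its number of entries above $\phi_*$.

### 3.2 Quenched Geometric Entropy

For $m\in\mathbb R^k$, define

$$s_\alpha(m)=\max\Big\{k\alpha+\tfrac12\ln\det(Q-mm^\top):\ Q\text{ admissible},\ Q\succeq mm^\top\Big\},\tag{3}$$

with $\max\emptyset=-\infty$. We will check that

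$$s_\alpha(m_1,\dots,m_{k+1})\le s_\alpha(m_1,\dots,m_k)+\alpha+s(m_{k+1}),\tag{4}$$

with equality when $m_{k+1}=\phi_*$. For $m\in\mathcal M$ we can therefore define $s_\alpha(m)\le0$ as the decreasing limit over initial segments.

**Theorem 1 (geometric entropy).** *Let $m\in\mathcal M$.*

*(a) If $c>s_\alpha(m)$, some ball $\mathcal B$ around $m$ satisfies $\sigma\{m(x)\in\mathcal B\}\le e^{Nc}$ w.h.p.*

*(b) If $c<s_\alpha(m)$, every ball $\mathcal B$ around $m$ satisfies $\sigma\{m(x)\in\mathcal B\}\ge e^{Nc}$ w.h.p.*

Call $H$ **regular**, with energy density $u:\mathcal M\to(-\infty,\infty]$, if $e^{-u}$ is continuous, $u-Ts_\alpha$ is finite somewhere, and

$$\sup_x\big|e^{-H(x)/N}-e^{-u(m(x))}\big|\to0.$$

**Theorem 2 (free energy).**

*(a) If $H$ is regular, then $f_N\to\min_{\mathcal M}(u-Ts_\alpha)$. Under $G$, the distance from $m(x)$ to the set of minimizers tends to zero.*

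*(b) For an attention energy, put*

$$u_N(m)=-\sup_p\Big[\sum_{i\le M}p_i(\bar\phi_i+m_i-\phi_*)-\Omega_N(p)\Big],\qquad \bar\phi_i=\sqrt{1-(i/M)^{2/N}}.$$

*Then $\sup_x|H(x)/N-u_N(m(x))|\to0$ and $f_N-\min(u_N-Ts_\alpha)\to0$.*

*(c) For $\alpha<\alpha_{\rm th}$, a kernel energy is regular with $u(m)=-b^{-1}\ln\sum_iK(m_i)$. For $\alpha>\alpha_{\rm th}$, we have $\sup_x|dG/d\sigma-1|\to0$ at every temperature.*

The functions $u_N$ are 1-Lipschitz. After subtracting constants and passing to a subsequence, they converge uniformly. We assume this convergence when we speak of the minimizers of an attention energy.

### 3.3 The Hierarchy of Frozen Groups

Problem (3) has $2^k$ constraints, but it reduces to a scalar system. Given $1>m_1\ge\dots\ge m_k>0$, seek

$$0<\rho_1\le\dots\le\rho_k\le\rho_{k+1}=1,\qquad 0=a_0<a_1<\dots<a_k<1$$

such that, with $\Sigma_0=0$ and for $1\le j\le k$,

$$\frac{a_j}{1-\rho_ja_j}=\frac{a_{j-1}}{1-\rho_ja_{j-1}}+\frac{m_j^2}{1-\rho_jm_j^2},\tag{5}$$

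$$\Sigma_j:=\Sigma_{j-1}+\alpha+\tfrac12\ln(1-\rho_j^2m_j^2a_{j-1})\ge0,\qquad(\rho_{j+1}-\rho_j)\Sigma_j=0.\tag{6}$$

Call an index $j\ge1$ **frozen** if $\Sigma_j=0$. The index 1 is never frozen, since $\Sigma_1=\alpha$. Define

$$\zeta_j=\prod_{l=j}^k\frac{\rho_{l+1}^{-1}-a_l}{\rho_l^{-1}-a_l}.$$

Let $R$ be the random variable on $\{a_0,\dots,a_k\}$ with $\mathbb P(R\ge a_j)=1-\zeta_j$ for $j\ge1$. It can take the value $a_j>0$ only if $j$ is frozen.

**Theorem 3 (hierarchical solution).** *The entropy $s_\alpha(m)$ is finite if and only if (5)–(6) has a solution. The solution is then unique, and the following hold.*

*(a) The unique optimizer in (3) has $Q_{ij}=\rho_jm_im_j$ for $i<j$, and*

$$s_\alpha(m)=\Sigma_k+\tfrac12\ln(1-a_k).$$

*(b) The nonempty sets with $\Sigma_S(Q)=0$ are exactly the sets $[j]$ with $j$ frozen.*

*(c) The gradient $h=-\nabla s_\alpha(m)$ exists and satisfies*

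$$0<\frac{m_j}{h_j}=1-m_j^2-\mathbb E\big[(R-m_j^2)\mathbf 1_{R\ge a_j}\big]\le1-m_j^2.\tag{7}$$

Geometrically, $a_j$ is the squared length of the projection of $x/\sqrt N$ onto the span of its $j$ leading patterns. A frozen group has a shape that occurs only subexponentially often in the sample.

### 3.4 The Overlap Distribution

Suppose $H$ is regular and $u-Ts_\alpha$ has a unique minimizer $m$, of finite order $k$. Apply Theorem 3 to $(m_1,\dots,m_k)$. If the index 2 is frozen, assume also that $m_1=m_2$. For part (b) below we use a local smoothness condition.

**(S)** On some ball $\mathcal B$ around $m$, the density $u$ is a $C^1$ function $v$ of the first $k$ entries. Moreover, $H(x)=Nv(m_1(x),\dots,m_k(x))$ whenever $m(x)\in\mathcal B$, and $\partial_iv(m)=\partial_jv(m)$ whenever $m_i=m_j$.

**Theorem 4 (Gibbs measure).**

*(a) The Gram matrix of the $k$ leading patterns of a replica converges to $Q$. The Gibbs measure is spread over $e^{N\Sigma_k+o(N)}$ such groups. W.h.p., the groups of two replicas share exactly their $j$ leading patterns, where $j$ is zero or frozen, and then $R_{12}=a_j+o(1)$.*

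*(b) Under (S), the off-diagonal overlap array converges in law. In the limit, $R_{12}$ is distributed as $R$, and the relations $R_{ll'}\ge a_j$ are nested equivalence relations. For frozen $j$,*

$$\mathbb P\big(R_{1,n+1}\ge a_j\ \big|\ (R_{ll'})_{l,l'\le n}\big)=\frac{n_j-\zeta_j}{n},\tag{8}$$

*where $n_j$ counts the replicas $l\le n$, including $l=1$, with $R_{1l}\ge a_j$.*

Rule (8) determines the law of the whole array. It is the sampling rule of the Ruelle probability cascade with the given overlap distribution (Ruelle, 1987; Panchenko, 2013, Chapter 2).

## 4. Retrieval Transition

A minimizer of order zero is **paramagnetic**, one of order one is a **retrieval** phase, and one of higher order is a **mixture**. We speak of a **spin glass** when $R_{12}$ does not tend to zero. These are equilibrium notions. In particular, a retrieval phase contains the basins of exponentially many patterns.

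### 4.1 Attention and the LSE Transition

Put

$$\phi_{\rm LSE}(T)=\tfrac12\big(\sqrt{T^2+4}-T\big),\qquad \alpha_{\max}(T)=-\tfrac12\ln\big(1-\phi_{\rm LSE}(T)^2\big).$$

**Theorem 5 (attention).**

*(a) For every attention energy, every minimizer satisfies*

$$\sum_{j:\,m_j>\phi_*}\frac{m_j}{1-m_j^2}\le\frac1T.\tag{9}$$

*Its order is therefore finite, and it is paramagnetic if $\alpha\ge\alpha_{\max}(T)$.*

*(b) For LSE, let $\theta=\max_{0\le\phi\le\phi_*}[\phi+(\alpha+s(\phi))/\beta_{\rm net}]$. Then*

$$f_N\to1-\max\Big\{\theta,\ \max_{\phi\ge\phi_*}\big[\phi+T(\alpha+s(\phi))\big]\Big\}.$$

*All minimizers have order at most one, and $R_{12}\to0$ whenever the minimizer is unique. If $\beta_{\rm net}T\ge1$, retrieval holds exactly for $\alpha<\alpha_{\max}(T)$.*

*(c) For every $\alpha>0$ and $\ell\ge1$, there are a rank-weighted energy and a temperature for which the overlaps converge to a Ruelle cascade with exactly $\ell$ steps. That is, $R$ has $\ell+1$ atoms.*

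The floor $\theta$ agrees with the calculations of Lucibello and Mézard (2024) and Petrova et al. (2026b). The term $T\alpha$ is the entropy of choosing a pattern, which is absent when a target is prescribed.

### 4.2 The LSR Transitions

Let $\alpha<\alpha_{\rm th}$ and $\gamma=1/(bT)$. Let $\phi_k\in(t,1)$ solve

$$\gamma(1-\phi^2)=k\phi(\phi-t).$$

This is the single-basin alignment of Petrova et al. (2026a), evaluated at temperature $kT$. If $r_k>t$, let $z_k\in(t/r_k,1)$ solve

$$\gamma(1-z^2)=z(z-t/r_k).$$

Set $P_k=-\infty$ if $r_k\le t$, and otherwise

$$P_k=\begin{cases}\gamma\ln[kb(\phi_k-t)]+k(\alpha+s(\phi_k)),&\phi_k^2\le q_k,\\[2pt] \gamma\ln[kb(r_kz_k-t)]+s(z_k),&\phi_k^2>q_k.\end{cases}\tag{10}$$

**Theorem 6 (LSR).** *For $0<\alpha<\alpha_{\rm th}$, we have $f_N\to-T\max_{k\ge1}P_k$. Moreover:*

*(a) Suppose the maximizing $k$ is unique. W.h.p. a replica lies in exactly $k$ supports. The corresponding patterns form a regular simplex, with mutual alignments tending to $\min(\phi_k^2,q_k)$. If $\phi_k^2\le q_k$, then $R_{12}\to0$. Otherwise the overlaps follow a one-step cascade: $R_{12}$ tends to $q_{\rm EA}$ with probability $1-\zeta$ and to zero with probability $\zeta$, where*

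$$q_{\rm EA}=z_k^2,\qquad \zeta=\frac{kq_k}{1-q_k}\,\frac{1-q_{\rm EA}}{q_{\rm EA}}\in(0,1).$$

*(b) There is a nondecreasing function $\alpha_c(T)\in[0,\alpha_{\rm th})$, tending to $\alpha_{\rm th}$ as $T\to\infty$, with the following property. Retrieval is the unique phase for $\alpha<\alpha_c(T)$, and all minimizers are mixtures for $\alpha_c(T)<\alpha<\alpha_{\rm th}$.*

*(c) Fix $T$. There are loads $\alpha_k\uparrow\alpha_{\rm th}$ such that, for every sufficiently large $k$, the unique phase on $(\alpha_{k-1},\alpha_k)$ has order $k$ and $R_{12}\to0$. The transition at each of these loads is of first order, and*

$$\alpha_{\rm th}-\alpha_k\sim\frac{1+t^2}{2(b-1)^2T^2k^2}\qquad(k\to\infty).$$

*(d) Put $q_0=[(1+t)^2/2-1]_+$ and $\alpha_0=-\frac14\ln(1-q_0^2)$. Then $\alpha_0<\alpha_{\rm th}$. For each $\alpha\in(\alpha_0,\alpha_{\rm th})$, the equilibrium is a spin glass at all sufficiently low temperatures.*

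### 4.3 Phase Diagrams

The LSE and LSR energies differ in the prefactor of the logarithm. For LSE, $k$ equal terms lower the energy by $O(1)$. For LSR they lower it by $(N/b)\ln k$, which is extensive. Single-pattern dominance therefore fails for LSR even below the support threshold.

For the value $b=3.41$ used by Petrova et al. (2026a), we get $\alpha_0\approx0.058$ and $\alpha_{\rm th}\approx0.346$. At every load between these values, the cold network is a spin glass, and retrieval becomes the equilibrium phase only on heating. Above $\alpha_{\rm th}$, the Gibbs measure is asymptotically uniform at every temperature.

Heating also removes mixtures in the classical Hopfield model, but at finite load they are only metastable there (Amit et al., 1985). Here they dominate the equilibrium measure. Simulations started near a pattern can stay in its basin for a long time, so they need not detect this.

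## 5. Conclusion

Geometric entropy remains independent of the kernel once it is taken as a function of the whole ranked profile. It determines the free energy and, under the hypotheses of Section 3.4, the hierarchy of states. It identifies the LSR non-retrieval phases: unfrozen mixtures and one-step spin glasses below the support threshold, and a paramagnet above it.

Our results have two limits. First, they concern equilibrium and give no lifetimes for metastable states. Second, they do not cover the line $\alpha=\alpha_{\rm th}$, overlap laws at phase coexistence, or a frozen pair with unequal alignments. Such a pair has an extra exchange symmetry.

## Impact Statement

This is a mathematical study of random memory models and uses no data. It may help in choosing energies for memory and attention layers that operate under noise.

## Appendix A. Derivation of the Entropy and the Free Energy

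In the appendices, states and patterns are rescaled to unit length. In matrix formulas, $m$ denotes the initial segment of the appropriate length.

### A.1 Gram matrices

The function $\ln\det$ is strictly concave on positive definite matrices. It also satisfies Koteljanskii's inequality

$$\det\Gamma_{A\cup B}\,\det\Gamma_{A\cap B}\le\det\Gamma_A\,\det\Gamma_B.\tag{11}$$

Equality holds exactly when the vectors indexed by $A\setminus B$ are orthogonal to those indexed by $B\setminus A$ after the span of $A\cap B$ is projected out. In particular, $S\mapsto\Sigma_S(Q)$ is submodular.

The admissible matrices form a compact convex set. The determinant in (3) is that of the bordered matrix

$$\Gamma=\begin{pmatrix}1&m^\top\\ m&Q\end{pmatrix}.$$

Hence $s_\alpha$ is symmetric, upper semicontinuous, and strictly concave where finite. Its optimizer $Q$ is unique.

Applying (11) to $Q-mm^\top$ gives (4). For the equality case, adjoin the pattern $\phi_*x+\sqrt{1-\phi_*^2}\,e$, with $e$ a new orthogonal direction. This multiplies $\det\Gamma$ by $e^{-2\alpha}$. Any principal minor of $Q$ to which the new index is added is multiplied by at least $e^{-2\alpha}$, so admissibility is preserved.

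Suppose $x$ has alignment at least $\phi>0$ with $k\ge2$ vectors. Let their Gram matrix $Q$ have mean off-diagonal entry $\bar q$. Cauchy–Schwarz and averaging over permutations give

$$k\phi^2\le1+(k-1)\bar q,\qquad\Sigma_{[k]}(Q)\le\Sigma_k^{\rm eq}(\bar q).\tag{12}$$

Thus admissibility forces $\phi\le r_k$, strictly if $x$ is outside the span of the vectors.

Conversely, $j\mapsto\Sigma_j^{\rm eq}(q)$ is concave and vanishes at $j=0$. The equicorrelated matrix is therefore admissible for $0\le q\le q_k$. At $q=q_k$, the normalized sum of the vectors attains alignment $r_k$. Passing to subgroups shows that $r_k$ is nonincreasing. Finally, $\Sigma_k^{\rm eq}(\phi_*^2)>0$ and $(1-q_k)^{k-1}\ge e^{-2k\alpha}/k$. It follows that $r_k>\phi_*$ and $r_k\to\phi_*$.

### A.2 Counting estimates

For fixed $d$, the Gram matrix of $d$ independent uniform unit vectors has density

$$c_{N,d}(\det\Gamma)^{(N-d-1)/2},\qquad\ln c_{N,d}=O(\ln N)\tag{13}$$

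(Muirhead, 1982, Section 5.1). Let $\mathcal F$ be a closed set of Gram matrices of $n$ states and $d$ distinct patterns. Summing over ordered tuples of patterns, we obtain

$$\mathbb E\sum_{\rm tuples}\sigma^{\otimes n}\{\Gamma\in\mathcal F\}\le\exp\Big(N\Big[d\alpha+\tfrac12\max_{\mathcal F}\ln\det\Gamma+o(1)\Big]\Big).\tag{14}$$

Take $n=0$ and apply this to subgroups. By compactness, all groups of a fixed size have Gram matrices within $o(1)$ of the admissible set. By (12), $\sup_x\phi_{(i)}(x)\le r_i+o(1)$ for each fixed $i$. This bound is uniform in $i$, because both sequences are nonincreasing and $r_i\to\phi_*$.

Fix $0<\phi<\phi_*$. At a given $x$, the number of alignments above $\phi$ is binomial with mean $e^{N(\alpha+s(\phi))+o(N)}$. By Chernoff's bound, it is within a factor two of its mean, except with doubly exponentially small probability. Take a union bound over an $\eta$-net of size at most $(3/\eta)^N$, at levels $\phi\pm\eta$, and then let $\eta\to0$. The count is therefore $e^{N(\alpha+s(\phi))+o(N)}$, uniformly in $x$.

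Using finite grids of levels, we get $\min([\phi_{(i)}(x)]_+,\phi_*)=\bar\phi_i+o(1)$, uniformly in $i$ and $x$. Together with the upper bound above, this gives

$$\sup_x\max_{i\le M}\big|[\phi_{(i)}(x)]_+-(\bar\phi_i+m_i(x)-\phi_*)\big|\to0.\tag{15}$$

The same counts, applied at $-x$, show that only $o(M)$ alignments lie below any fixed negative level.

For a fixed $\tau\in(\phi_*,1)$, let $D=\max_x\#\{\mu:\phi^\mu(x)\ge\tau\}$. If $D\ge d$ with $d$ large, then by (12) some $d$-tuple has

$$\Sigma_{[d]}\le\Sigma_d^{\rm eq}\Big(\frac{d\tau^2-1}{d-1}\Big).$$

The right side tends to $-\infty$ with $d$. For a sufficiently large fixed $d$, (14) gives $\mathbb P(D\ge d)\le e^{-2\alpha N}$ for large $N$. Since $D\le M$,

$$\mathbb E[D\mathbf 1_{D\ge d}]\to0.\tag{16}$$

### A.3 Proof of Theorem 1

**Upper bound.** Choose $k$ with $s_\alpha(m_1,\dots,m_k)<c$. If $m(x)$ is close to $m$, then by (15) the $k$ leading alignments of $x$ are close to $m_1,\dots,m_k$. The Gram matrix of the corresponding patterns is close to the admissible set. Apply (14) with $n=1$, upper semicontinuity, and Markov's inequality.

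**Lower bound.** Let the ball have radius $\eta$, and let $k$ count the entries $m_i\ge\phi_*+\eta/2$. Take the optimal bordered matrix $\Gamma$ for $(m_1,\dots,m_k)$. Put $\Gamma'=(1-\epsilon)\Gamma+\epsilon I$, with blocks $m'$ and $Q'$. By concavity,

$$\Sigma_S(Q')\ge\epsilon\alpha|S|,\qquad k\alpha+\tfrac12\ln\det\Gamma'\ge s_\alpha(m).$$

Choose $\epsilon$ so small that $|m_i'-m_i|<\eta/8$, and set $\tau=\phi_*+\eta/4$.

Call an ordered $k$-tuple of distinct patterns good if its Gram matrix is within $\delta$ of $Q'$. Let $X$ count the good tuples. Below, $o_\delta(1)$ tends to zero with $\delta$. By (13),

$$\mathbb EX\ge e^{N(\Sigma_{[k]}(Q')-o_\delta(1)-o(1))}.$$

Suppose a second tuple shares the patterns in its positions $S$ with a first good tuple. By rotation invariance, the conditional density of its Gram matrix is a ratio of two densities (13). Its conditional probability of being good is thus at most

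$$(\det Q'/\det Q'_S)^{N/2}e^{N(o_\delta(1)+o(1))}.$$

Disjoint tuples are independent. Hence, for small $\delta$,

$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{S\ne\emptyset}e^{-N(\Sigma_S(Q')-o_\delta(1)-o(1))}\to0.$$

For a good tuple $I$, let $V_I$ be the set of states whose alignments with $I$ are within $\delta$ of $m'$. By (13) again,

$$\sigma(V_I)\ge(\det\Gamma'/\det Q')^{N/2}e^{-N(o_\delta(1)+o(1))}.$$

Remove from $V_I$ all caps $\{\phi^\mu\ge\tau\}$ with $\mu\notin I$. Conditionally on the tuple, the expected fraction removed is at most $M\,\mathbb P(\phi^1\ge\tau)\to0$. So the expected number of good tuples that lose more than half of $V_I$ is $o(\mathbb EX)$.

W.h.p., at least $\mathbb EX/2$ good tuples therefore retain half of their volume. Every retained state has profile in the prescribed ball and is counted at most $k!$ times. Multiplying the estimates and taking $\delta$ small proves the bound. If $k=0$, the same removal argument applies to the whole sphere. ∎

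### A.4 Proof of Theorem 2

**(a)** Put $w=e^{-u}$. Cover $\mathcal M$ by finitely many small balls for the upper bound, and use one ball around a minimizer for the lower bound. Theorem 1 then gives

$$\|w(m(\cdot))\|_{L^{N/T}(\sigma)}\to\max_{\mathcal M}we^{Ts_\alpha}.$$

By Minkowski's inequality, $e^{-f_N}=\|e^{-H/N}\|_{L^{N/T}(\sigma)}$ has the same limit. On a closed set of profiles containing no minimizer, the same upper bound has a strictly smaller limit. This proves concentration.

**(b)** By symmetry and rearrangement, the supremum in (1) can be restricted to weights ordered like the alignments. Such weights give total mass $o(1)$ to the last $o(M)$ ranks. We may therefore replace the alignments by their positive parts, at a uniform cost $o(N)$ in $H$. The supremum is 1-Lipschitz in the supremum norm of the alignments, so (15) proves the first claim. The second follows from (a) and the Arzelà–Ascoli theorem, applied along subsequences.

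**(c)** If $\alpha<\alpha_{\rm th}$, choose $L$ with $r_L<t$. W.h.p., no state lies in $L$ supports. Regularity then follows from (15) and the continuity of $K$.

If $\alpha>\alpha_{\rm th}$, put $Y(x)=\sum_\mu K(\phi^\mu(x))$. Its mean $\bar Y=e^{N(\alpha-\alpha_{\rm th})+o(N)}$ does not depend on $x$. Chernoff's bound gives

$$\mathbb P(|Y(x)/\bar Y-1|>N^{-2})\le2e^{-c\bar Y/N^4}$$

for a constant $c>0$. The function $Y$ is $O(M)$-Lipschitz, and there is a $1/M$-net of size $e^{O(N^2)}$. Thus $\sup_x|Y/\bar Y-1|\le2N^{-2}$ w.h.p. The Gibbs density is proportional to $Y^{N/(bT)}$, so it equals $1+O(1/N)$ uniformly. ∎

## Appendix B. Derivation of the Hierarchical Solution

We prove Theorem 3. We first relax (3), keeping only the constraints $\Sigma_{[j]}(Q)\ge0$, and then show that the relaxed optimizer is admissible.

**Step 1: the relaxed problem.** Suppose its value is finite. Its optimizer $Q\succ mm^\top$ is unique. Mixing $Q$ slightly with the identity makes all constraints strict, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. They provide $\nu_j\ge0$, with $\nu_j\Sigma_{[j]}=0$, such that

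$$W_k=(Q-mm^\top)^{-1}+\sum_{l\le k}\nu_lQ_{[l]}^{-1}$$

is diagonal. Smaller matrices are padded with zeros.

Put $w_j=Q_{[j]}^{-1}m$ and $a_j=m^\top w_j<1$. Starting from $c_{k+1}=\rho_{k+1}=1$, define

$$c_j=c_{j+1}+\nu_j,\qquad\frac{c_j}{\rho_j^{-1}-a_j}=\frac{c_{j+1}}{\rho_{j+1}^{-1}-a_j}.\tag{17}$$

Then $0<\rho_j\le\rho_{j+1}$, with strict inequality exactly when $\nu_j>0$. The Sherman–Morrison formula reads

$$(Q_{[j]}-\rho mm^\top)^{-1}=Q_{[j]}^{-1}+\frac{w_jw_j^\top}{\rho^{-1}-a_j}.$$

Together with (17), it gives

$$\begin{aligned}W_j&:=c_{j+1}(Q_{[j]}-\rho_{j+1}mm^\top)^{-1}+\sum_{l\le j}\nu_lQ_{[l]}^{-1}\\&=c_j(Q_{[j]}-\rho_jmm^\top)^{-1}+\sum_{l<j}\nu_lQ_{[l]}^{-1}.\end{aligned}$$

If $W_j$ is diagonal, the last row of $(Q_{[j]}-\rho_jmm^\top)^{-1}$ vanishes off the diagonal. Hence

$$Q_{[j]}-\rho_jmm^\top=(Q_{[j-1]}-\rho_jmm^\top)\oplus(1-\rho_jm_j^2).\tag{18}$$

The upper left block of $W_j$ is then $W_{j-1}$, which is also diagonal. Downward induction gives $Q_{ij}=\rho_jm_im_j$ for all $i<j$.

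Apply the inverse of (18) to $m$:

$$\frac{w_j}{1-\rho_ja_j}=\Big(\frac{w_{j-1}}{1-\rho_ja_{j-1}},\ \frac{m_j}{1-\rho_jm_j^2}\Big).\tag{19}$$

Taking the inner product with $m$ gives (5). The Schur complement of $Q_{[j-1]}$ in $Q_{[j]}$ is $1-\rho_j^2m_j^2a_{j-1}$. This gives (6), with $\Sigma_j=\Sigma_{[j]}(Q)$. The value of the problem follows from $\det(Q-mm^\top)=(1-a_k)\det Q$.

Conversely, given a solution of (5)–(6), define $Q$ by the same formula. By induction using (18), each $Q_{[j]}$ is positive definite and $m^\top Q_{[j]}^{-1}m=a_j$. In particular $Q\succ mm^\top$. Equation (17) defines nonnegative multipliers satisfying complementary slackness, and upward induction shows that $W_k$ is diagonal. Thus $Q$ is the relaxed optimizer. It determines $\rho_2,\dots,\rho_k$, and $\rho_1=\rho_2$, so the solution is unique.

**Step 2: admissibility.** The frozen indices cut $[k]$ into consecutive blocks, on each of which $\rho$ is constant. Let $j$ be zero or frozen, and let $A$ be a subset of the block following $j$. With $\rho$ the value on that block, put $y_i=\rho m_i^2/(1-\rho m_i^2)$.

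The matrix $Q_{[j]\cup A}-\rho mm^\top$ is the direct sum of $Q_{[j]}-\rho mm^\top$ and a diagonal matrix. The matrix determinant lemma gives

$$\Sigma_{[j]\cup A}=\sum_{i\in A}\Big[\alpha-\tfrac12\ln(1+y_i)\Big]+\tfrac12\ln\Big[1+(1-\rho a_j)\sum_{i\in A}y_i\Big].\tag{20}$$

Since $0<1-\rho a_j\le1$, this expression is nonincreasing in each $y_i$. The $y_i$ are themselves nonincreasing in $i$, so

$$\Sigma_{[j]\cup A}\ge\Sigma_{j+|A|}\ge0.\tag{21}$$

For arbitrary $S$, sum over the blocks $(j,j']$ and use submodularity:

$$\Sigma_S=\sum\big(\Sigma_{S\cap[j']}-\Sigma_{S\cap[j]}\big)\ge\sum\Sigma_{[j]\cup(S\cap[j'])}\ge0.$$

Thus $Q$ solves (3). This proves the existence criterion and (a).

**Step 3: tight sets.** Call $S$ tight if $\Sigma_S=0$. By submodularity, unions and intersections of tight sets are tight, and (11) is an equality for any two of them. On the other hand, for $c<i<l$, the inner product of patterns $i$ and $l$ after projecting out $[c]$ is

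$$\rho_lm_im_l(1-\rho_ia_c)>0.$$

So two tight sets whose intersection is an initial segment must be nested.

Suppose $S$ is a smallest tight set that is not an initial segment. Each tight initial segment either contains $S$ or meets it in a smaller tight set, which is initial. Therefore $S$ is comparable with every tight initial segment. It follows that $S=[j]\cup A$ as in Step 2. By (21), the segment $[|S|]$ is tight. It is comparable with $S$ and has the same size, so it equals $S$. This contradiction proves (b).

**Step 4: the gradient.** Holding $Q$ fixed in (3) gives a smooth lower bound that touches the concave function $s_\alpha$ at $m$. Hence $s_\alpha$ is differentiable there, with

$$h=(Q-mm^\top)^{-1}m=w_k/(1-a_k).$$

Put

$$\Delta_j=\zeta_j(\rho_j^{-1}-a_j)=\zeta_{j+1}(\rho_{j+1}^{-1}-a_j),\qquad\zeta_{k+1}=1.$$

Then $\Delta_k=1-a_k$ and $\Delta_{j-1}-\Delta_j=\zeta_j(a_j-a_{j-1})$. Summing gives $\Delta_j=1-a_j-\mathbb E(R-a_j)_+$. Multiplying (19) by $\rho_j/\zeta_j$ gives

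$$\frac{w_j}{\Delta_j}=\Big(\frac{w_{j-1}}{\Delta_{j-1}},\ \frac{m_j}{\zeta_j(\rho_j^{-1}-m_j^2)}\Big).$$

Therefore

$$m_j/h_j=\zeta_j(\rho_j^{-1}-m_j^2)=\Delta_j+\zeta_j(a_j-m_j^2)>0.$$

This is the equality in (7). The upper bound follows from $a_j\ge a_1=m_1^2\ge m_j^2$. ∎

We record two consequences for the next appendix.

**Ties.** If $m_j=m_{j+1}$, uniqueness makes $Q$ invariant under their exchange. By (b), $j$ is not frozen.

**Symmetries.** If $j\ge3$ is frozen, every permutation of $[j]$ that preserves $Q_{[j]}$ also preserves $m$. Indeed, it preserves tight sets and hence blocks. For $i,i'$ in one block and any third index $l$, we have $Q_{il}/m_i=Q_{i'l}/m_{i'}>0$. The row sums of $Q_{[j]}$ therefore distinguish different values of $m_i$ within a block. For $j=2$, the same conclusion holds by the assumption in Section 3.4.

## Appendix C. Derivation of the Overlap Distribution

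### C.1 Proof of Theorem 4(a)

Fix $\epsilon>0$. By Theorem 2, almost all Gibbs mass lies on profiles close to $m$, and on that set

$$dG/d\sigma\le e^{N(-s_\alpha(m)+\epsilon)}\quad\text{w.h.p.}\tag{22}$$

Let $I,I'$ be the ordered $k$-tuples of leading patterns of two replicas $x,x'$. There are finitely many ways for the two tuples to coincide. Fix one, with common patterns $C$ and $d=2k-|C|$ distinct patterns in total. Let $\Gamma$ be the Gram matrix of these patterns together with $x,x'$.

By (14), (22) and compactness, $\Gamma$ is w.h.p. within $o(1)$ of a matrix with three properties:

- Both tuples are admissible.
- Each state has alignments $(m_1,\dots,m_k)$ with its own tuple.
- The inequality $d\alpha+\frac12\ln\det\Gamma\ge2s_\alpha(m)$ holds.

Indeed, outside any neighborhood of these matrices, (14) bounds the volume by an exponent strictly below $2s_\alpha(m)$. Taking $\epsilon$ small in (22) makes the corresponding Gibbs mass vanish.

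For a matrix with the three properties, (11) gives

$$\begin{aligned}2s_\alpha(m)&\le d\alpha+\tfrac12\ln\det\Gamma\\&\le\big[k\alpha+\tfrac12\ln\det\Gamma_{x,I}\big]+\big[k\alpha+\tfrac12\ln\det\Gamma_{x',I'}\big]-\Sigma_C\\&\le2s_\alpha(m).\end{aligned}$$

Equality holds throughout. Thus both tuples have Gram matrix $Q$, the set $C$ is tight, and $x,x'$ are orthogonal after the span of $C$ is projected out.

By Theorem 3(b), $C$ occupies the positions $[j]$ in both tuples, with $j$ zero or frozen. By the statement on symmetries in Appendix B, each common pattern has the same alignment with both states. Their projections onto the span of $C$ therefore coincide, and $x\cdot x'=a_j$.

Finally, (14) allows at most $e^{N\Sigma_k+o(N)}$ tuples with Gram matrix $Q+o(1)$. By (13), the states aligned with one such tuple as prescribed have volume at most $(1-a_k)^{N/2}e^{o(N)}$. By (22) and Theorem 3(a), each tuple carries at most $e^{-N\Sigma_k+o(N)}$ of the typical Gibbs mass. These two bounds give the stated number of groups. ∎

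### C.2 Proof of Theorem 4(b)

Assume that some index is frozen, since otherwise (a) suffices.

We first reduce to a Lipschitz energy. Use a Lipschitz cutoff to interpolate between $v$ near $m$ and a large constant away from $m$. This gives a bounded Lipschitz density $\tilde u$ with the same unique minimizer. The Gibbs measures of $H$ and $N\tilde u(m(x))$ both concentrate where the two energies agree, so their total variation distance tends to zero. We may thus take $H=N\tilde u(m(x))$. The derivatives

$$h^\mu(x)=-\frac1{NT}\frac{\partial H}{\partial\phi^\mu}$$

exist almost everywhere, and $\sum_\mu|h^\mu|$ is bounded by a constant.

Fix a frozen index $j$, and put $J=\{i:m_i=m_j\}$. Since $m_i<r_i$, these entries can be moved together in either direction within $\mathcal M$. Minimality, symmetry and (S) give $-\partial_iv(m)/T=h_j$ for $i\in J$.

Choose a smooth function $0\le\chi\le1$ equal to one near $m_j$. Its support should lie above $\phi_*$ and exclude the other values of $m$. Define the bounded function

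$$B(x,x')=\sum_\mu\chi(\phi^\mu(x))\,h^\mu(x')\,\big[x\cdot x'-\phi^\mu(x)\phi^\mu(x')\big].$$

For a uniform unit vector $\xi$, a fixed unit vector $y$ and a Lipschitz function $g$, integration by parts on the sphere gives

$$(N-1)\,\mathbb E[(y\cdot\xi)g(\xi)]=\mathbb E\big[(y-(y\cdot\xi)\xi)\cdot\nabla g(\xi)\big].$$

Apply this in the variable $\xi^\mu$, with $y=x^1$ and

$$g=\chi(\phi^\mu(x^1))\,Z^{-n}\prod_{l\le n}e^{-H(x^l)/T}.$$

Multiply by a continuous function $F$ of the overlaps of $x^1,\dots,x^n$, integrate over these states, sum over $\mu$, and divide by $N$. By (16), the term containing $\chi'$ is $O(1/N)$. Writing $\langle\cdot\rangle$ for the Gibbs average, we obtain

$$\mathbb E\Big\langle F\sum_\mu\phi^\mu(x^1)\chi(\phi^\mu(x^1))\Big\rangle=\mathbb E\Big\langle F\Big[\sum_{l=1}^nB(x^1,x^l)-nB(x^1,x^{n+1})\Big]\Big\rangle+o(1).\tag{23}$$

The sum on the left tends to $|J|m_j$ and is uniformly integrable by (16). Also $B(x^1,x^1)\to|J|h_j(1-m_j^2)$.

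Now consider two different replicas. Frozen indices do not split ties. By (a), the patterns in positions $J$ of the first replica therefore either occupy positions $J$ in the second, or are all absent from its leading group. The first case corresponds to limiting overlap at least $a_j$. In the second case, their derivatives $h^\mu$ at the second replica vanish by (S).

Pass to a subsequential limit of the overlap array. By (a), its off-diagonal entries take only the values zero and $a_{j'}$ with $j'$ frozen. For $l\ne1$, the term $B(x^1,x^l)$ converges jointly with the array to $|J|h_j\psi_j(R_{1l})$, where

$$\psi_j(q)=(q-m_j^2)\mathbf 1_{q\ge a_j}.$$

Dividing (23) by $|J|h_j$ and using (7) gives

$$n\,\mathbb E[F\psi_j(R_{1,n+1})]=\mathbb E[F]\,\mathbb E[\psi_j(R)]+\sum_{l=2}^n\mathbb E[F\psi_j(R_{1l})].\tag{24}$$

For frozen $j$ we have $a_j>a_1\ge m_j^2$. The functions $\psi_j$ therefore form a triangular basis of the functions on the overlap values that vanish at zero. So (24) also holds with $\mathbf 1_{q\ge a_j}$ in place of $\psi_j$. This is (8), and the case $n=1$ identifies the law of $R_{12}$.

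Sharing the $j$ leading patterns is an equivalence relation, and these relations are nested. Given the nested partitions of $n$ replicas, exchangeability and (8) specify the probability that the next replica joins each class. Its position is determined by the smallest class it joins. Hence all subsequential limits coincide. ∎

## Appendix D. Derivation of the Phase Boundaries

### D.1 Proof of Theorem 5

**(a)** Let $m$ be a minimizer, and take $j$ with $m_j>m_{j+1}$. For small $\tau\ge0$, let $m^\tau$ be obtained by lowering the first $j$ entries by $\tau$.

Truncate at any length $L\ge j$. Wherever the entropy of the truncated $m^\tau$ is finite, (7) bounds its $\tau$-derivative below by

$$\sum_{i\le j}\frac{m_i-\tau}{1-(m_i-\tau)^2}>0.$$

Finiteness is an open condition, and the entropy is upper semicontinuous. It therefore stays finite along the path. Integrating and letting $L\to\infty$ gives

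$$s_\alpha(m^\tau)-s_\alpha(m)\ge\sum_{i\le j}\big[s(m_i-\tau)-s(m_i)\big].$$

On the other hand, $u(m^\tau)\le u(m)+\tau$. Minimality and the limit $\tau\to0$ give $\sum_{i\le j}m_i/(1-m_i^2)\le1/T$. Such initial segments exhaust the entries above $\phi_*$, which proves (9). The last claim follows because $\phi_{\rm LSE}/(1-\phi_{\rm LSE}^2)=1/T$.

**(b)** Here

$$u_N(m)=1-\frac1{N\beta_{\rm net}}\ln\sum_ie^{N\beta_{\rm net}(\bar\phi_i+m_i-\phi_*)}.$$

The first $L$ terms have exponent tending to $m_1$. By Laplace's method, the remaining terms have exponent within $r_L-\phi_*+o(1)$ of $\theta$. Letting $L\to\infty$ gives $u=1-\max(m_1,\theta)$.

By (4), every minimizer has $m_i=\phi_*$ for $i\ge2$, and its entropy is $\alpha+s(m_1)$. This gives the free energy. No index is frozen, so Theorem 4(a) gives $R_{12}\to0$ when the minimizer is unique.

If $\beta_{\rm net}T\ge1$, then

$$\theta\le\max_{0\le\phi\le\phi_*}[\phi+T(\alpha+s(\phi))].$$

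The bracket is strictly concave, with maximum at $\phi_{\rm LSE}$. Retrieval therefore wins strictly when $\phi_{\rm LSE}>\phi_*$. The converse is (a).

**(c)** We construct a profile of $\ell$ constant blocks, initially with $\rho\equiv1$. For a block of $n\ge2$ equal entries following an index $j$ that is zero or frozen, (20) reads

$$n\big[\alpha-\tfrac12\ln(1+y)\big]+\tfrac12\ln[1+(1-\rho a_j)ny].$$

This has strictly negative derivative in $y>0$. It is positive when the common entry is $\phi_*$. For any fixed larger entry, it is negative once $n$ is large.

We can thus choose the block sizes successively, with strictly decreasing entries in $(\phi_*,1)$, so that every block ends at a zero of $\Sigma_j$. Strict concavity in $n$ makes $\Sigma_j$ positive inside the blocks. Equation (5) with $\rho\equiv1$ gives $a_k<1$.

The roots are simple. By the implicit function theorem, the construction persists when the block values of $\rho$ are made strictly increasing and slightly less than one. We obtain a solution of (5)–(6) for which $R$ has $\ell+1$ atoms.

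Let $h=-\nabla s_\alpha(m)$, $T=1/\sum_ih_i$ and $p_i=Th_i$. These weights are positive by (7). Strict concavity makes $m$ the unique maximizer of $h\cdot m'+s_\alpha(m')$ over $m'\in\mathbb R^k$. By symmetry, the weights are nonincreasing and constant on blocks. By (4), the profile $m$ extended by $\phi_*$ is the unique minimizer for the rank-weighted energy. Condition (S) holds, so Theorem 4 applies. ∎

### D.2 Proof of Theorem 6

**Free energy and (a).** Consider profiles with exactly $k$ entries above $t$. By (4), the other entries of a minimizer equal $\phi_*$. The remaining objective is

$$\gamma\ln\Big[b\sum_{i\le k}(m_i-t)\Big]+s_\alpha(m_1,\dots,m_k).$$

It is symmetric and strictly concave, so its maximizer has equal entries $\phi$. The optimal $Q$ is then equicorrelated, and its entropy is

$$k\alpha+\tfrac{k-1}2\ln(1-q)+\tfrac12\ln(1+(k-1)q-k\phi^2).$$

Subject to admissibility, this is largest at $q=\min(\phi^2,q_k)$. It equals $k(\alpha+s(\phi))$ if $\phi^2\le q_k$, and $s(\phi/r_k)$ if $q_k<\phi^2<r_k^2$.

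The objective is differentiable and concave in $\phi$. Its maximum lies on the first branch exactly when $\phi_k^2\le q_k$. Maximizing on each branch gives (10).

If the best $k$ is unique, the hypotheses of Theorem 4 hold, including (S). On the first branch $\rho\equiv1$, so $R=0$. On the second, only $k$ is frozen, with

$$a_k=z_k^2,\qquad\rho_k=\frac{q_k}{r_k^2z_k^2}<1.$$

Substituting into $\zeta_k=(1-a_k)/(\rho_k^{-1}-a_k)$ and using $r_k^2-q_k=(1-q_k)/k$ proves (a).

**(c)** For real $k>0$, put

$$\Lambda(k)=\max_{t<\phi<1}\{\gamma\ln[kb(\phi-t)]+ks(\phi)\}.$$

By (4), $P_k\le k\alpha+\Lambda(k)$, with equality if $\phi_k^2\le q_k$. The maximizer $\phi_k$ decreases strictly to $t$, and $\phi_k-t\sim\gamma(1-t^2)/(kt)$. The envelope theorem gives $\Lambda'(k)=\gamma/k+s(\phi_k)$. Since $\gamma/k=-(\phi_k-t)s'(\phi_k)$,

$$\alpha_{\rm th}+\Lambda'(k)=\int_t^{\phi_k}(\phi-t)\frac{1+\phi^2}{(1-\phi^2)^2}\,d\phi\ \sim\ \frac{(1+t^2)\gamma^2}{2t^2k^2}.\tag{25}$$

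In particular, $\Lambda$ is strictly concave. The numbers $\alpha_k=\Lambda(k)-\Lambda(k+1)$ increase strictly to $\alpha_{\rm th}$. They have the stated asymptotics because $\gamma/t=1/((b-1)T)$.

For $\alpha\in(\alpha_{k-1},\alpha_k)$, the integer $k$ uniquely maximizes the upper bounds $l\alpha+\Lambda(l)$. On this interval $k(\alpha+s(\phi_k))=O(1)$ as $k\to\infty$. Hence

$$\Sigma_k^{\rm eq}(\phi_k^2)=k(\alpha+s(\phi_k))+\tfrac12\ln\Big(1+\frac{k\phi_k^2}{1-\phi_k^2}\Big)=\tfrac12\ln k+O(1).$$

For large $k$ this is positive, so $\phi_k^2<q_k$ and the upper bound is attained. The $\alpha$-derivative of $\max_lP_l$ jumps from $k$ to $k+1$ at $\alpha_k$.

**(b)** The admissible set grows with $\alpha$, so $P_k-k\alpha$ is nondecreasing in $\alpha$. Also $P_1-\alpha$ is constant. For $k\ge2$, the difference $P_k-P_1$ is therefore strictly increasing in $\alpha$ wherever it is finite. Define

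$$\alpha_c(T)=\inf\{\alpha\in(0,\alpha_{\rm th}):P_k\ge P_1\text{ for some }k\ge2\}.$$

This load separates the phases as claimed, and it is less than $\alpha_{\rm th}$ by (c). The upper bounds in (c) also give $\alpha_c\ge\alpha_1\ge-\Lambda'(1)$. As $T\to\infty$ we have $\phi_1\to t$, so the integral in (25) shows that $\alpha_c\to\alpha_{\rm th}$.

For monotonicity in $T$, let $E_k=\partial_\gamma P_k$. By the envelope theorem, $E_k$ is the logarithm multiplying $\gamma$ in (10). We claim that $P_k\ge P_1$ with $k\ge2$ implies $E_k>E_1$.

- On the first branch, $k(\phi_k-t)=\gamma(1-\phi_k^2)/\phi_k$. This exceeds $\phi_1-t$ because $\phi_k<\phi_1$.
- On the second branch, $t/r_k>t$ gives $z_k>\phi_1$. The entropy $s(z_k)$ is thus less than $\alpha+s(\phi_1)$, and $P_k\ge P_1$ forces $E_k>E_1$.

Once $P_k-P_1$ is nonnegative, it therefore stays nonnegative as $\gamma$ increases. Thus $\alpha_c(T)$ is nondecreasing.

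**(d)** Since $q_0\le t^2$, we have $\alpha_0<\alpha_{\rm th}$. Only finitely many $k$ satisfy $r_k>t$. As $\gamma\to\infty$, each $\phi_k$ tends to one, so every such $k\ge2$ lies on the second branch of (10). Expanding $z_k=1-(1-t/r_k)/(2\gamma)+o(1/\gamma)$ gives

$$P_k=\gamma\ln[kb(r_k-t)]+\tfrac12\ln\frac{1-t/r_k}{e\gamma}+o(1).\tag{26}$$

Meanwhile $P_1/\gamma\to0$. Since $q_2=\sqrt{1-e^{-4\alpha}}$, the condition $\alpha>\alpha_0$ implies $2b(r_2-t)>1$. Hence $P_2>P_1$ for large $\gamma$.

If two different orders have the same leading coefficient in (26), their values of $r_k$ differ, and the second term separates them. The maximizing order is therefore unique for all large $\gamma$. It is at least two and lies on the second branch, so (a) gives a spin glass. ∎
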